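# Distributed spectral synchronization of orthogonal matrices for arbitrary data and strongly connected graphs

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study how a network of agents can solve the spectral relaxation of the synchronization problem for $d\times d$ orthogonal matrices, using messages of $\mathcal O(d^2)$ numbers. Thunberg, Bernard and Goncalves proved convergence, without a rate, for symmetric graphs under four nondegeneracy conditions on the data. We obtain linear convergence for all data and all strongly connected directed graphs. For symmetric graphs and data with an eigengap, we also show that the orthogonal estimates can be computed without any averaging over the network. The resulting bound on the number of rounds involves neither the mixing time nor the diameter, and for $d=2$ it is optimal up to a constant factor. For directed graphs we show that a slowdown linear in the number of agents can be unavoidable.

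## 1 Introduction

Given noisy measurements $R_{ij}\in O(d)$ on the edges of a graph, synchronization asks for matrices $R_i\in O(d)$ with $R_i^TR_j\approx R_{ij}$. The problem arises in camera networks and in registration. A standard approach is the spectral relaxation [3,4]: compute the $d$ lowest eigenvectors of the connection Laplacian, and project their $d\times d$ blocks onto $O(d)$.

The closest earlier work is that of Thunberg, Bernard and Goncalves [1], extended to Euclidean transformations in [2]. Their main result, Proposition 14, states that a distributed algorithm converges to the solution of this relaxation. It gives no rate, and it needs a symmetric graph and the conditions in Table 1 below. One condition is that the $d$ lowest eigenvalues are distinct. This fails for all data in $SO(2)$, and for noise-free data when $d\ge2$ (a case that [1] treats separately). Their method for asymmetric graphs is designed for a different objective.

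Rates are known for general decentralized eigenvector methods. Kempe and McSherry [6] average a Gram matrix in every iteration, so the number of iterations is multiplied by a mixing time. Mallmann-Trenn et al. [7] orthonormalize only once, in an asynchronous model, and their bounds also depend on mixing. Ye and Zhang [8] and Aguié et al. [9] obtain linear and accelerated linear rates when each agent transmits a full copy of the iterate. Their round counts are products of an eigengap factor and a network factor. All these results assume an eigengap. A different, semidefinite relaxation is solved distributively in [5].

We make three contributions.

- We obtain linear convergence to a solution of the relaxation for all data and all strongly connected graphs, with no global knowledge (Propositions 4 and 10). This removes the symmetry and nondegeneracy hypotheses from the main result of [1].
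- On symmetric graphs with an eigengap, agent $i$ obtains its orthogonal matrix to accuracy $\varepsilon$ in $\mathcal O(\sqrt{b/\gamma}\,\log(n\chi_i/\varepsilon))$ rounds for fixed $d$ (Proposition 5 and Corollary 6). Here $\gamma/b$ is the relative eigengap to which the method is tuned, and $\chi_i$ measures the conditioning of the agent's block. The agents need no identifiers.
- We prove lower bounds. Each of $n$, $\chi_i$ and $1/\varepsilon$ is needed in this logarithm (Proposition 8), and one-way communication has unavoidable costs (Proposition 11).

The main new device is a way to recover a global Gram matrix by filtering local cofactor matrices. It is related to the ratio of two iterations in push-sum [11], the inverse transpose in Newton's polar iteration [12], and the local quotients in [1]. Chebyshev filtering [10], Gram averaging [6,7], and flooding and pipelining [16] are standard. The lower bounds apply classical locality, symmetry and dimension arguments [16–19] to new instances.

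Sections 2 and 3 set up the problem. Section 4 treats symmetric graphs, Section 5 treats directed graphs, and Section 6 concludes.

## 2 Preliminaries

### 2.1 Graphs and communication

Let $\mathcal G=(\mathcal V,\mathcal E)$ be a directed graph without loops on $n\ge2$ agents, and let $\mathcal N_i=\{j:(i,j)\in\mathcal E\}$. We always assume that the underlying undirected graph is connected. The graph is *symmetric* if the reverse of every edge is an edge. It is *strongly connected* if every node can be reached from all others along directed paths, and *quasi-strongly connected* if some node can.

In each synchronous round every agent broadcasts one message, and agent $i$ receives the messages of the agents in $\mathcal N_i$. For each $j\in\mathcal N_i$, agent $i$ knows a weight $a_{ij}>0$ and a matrix $R_{ij}\in O(d)$, and can match them with the message of $j$. On symmetric graphs it also knows $a_{ji}$ and $R_{ji}$, as in [1]. Arithmetic is exact.

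### 2.2 Projection onto the orthogonal matrices

We write $\|\cdot\|$ for the spectral norm and $\Pr(M)$ for an orthogonal matrix nearest to $M$ in Frobenius norm. It is unique exactly when $M$ is invertible, and then $\Pr(M)=M(M^TM)^{-1/2}$. For invertible $M,M'$, Li [13] proved
$$\|\Pr(M)-\Pr(M')\|_F\le\frac{2\|M-M'\|_F}{\sigma_{\min}(M)+\sigma_{\min}(M')}.\tag{1}$$
We also need an estimate that is independent of conditioning. It is a version of the relative bound in [14].

**Lemma 1.** *Let $C\in\mathbb R^{d\times d}$ be invertible and $H=C^T(I+F)C$, where $F=F^T$ and $\|F\|\le1/2$. Then*
$$\|CH^{-1/2}\|\le\sqrt2,\qquad\|CH^{-1/2}-\Pr(C)\|\le\sqrt{2d}\,\|F\|.$$

*Proof:* Write $C=\Gamma S_0$ with $\Gamma=\Pr(C)$. Put $S=H^{1/2}$, $T=S_0S^{-1}$ and $F'=\Gamma^TF\Gamma$. Then $CH^{-1/2}=\Gamma T$ and $T^T(I+F')T=I$, so $\|T\|\le\sqrt2$. Moreover,
$$S_0(I-T)+(I-T)S=(S^2-S_0^2)S^{-1}=S_0F'T.$$
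If $S_0u=\mu u$ and $Sv=\nu v$, this gives $u^T(I-T)v=\frac{\mu}{\mu+\nu}u^TF'Tv$. Summing squares over orthonormal eigenbases yields $\|I-T\|_F\le\|F'T\|_F\le\sqrt{2d}\,\|F\|$. ∎

## 3 Problem formulation

For $X\in\mathbb R^{nd\times d}$, let $X_i$ be its $i$-th $d\times d$ block. Define the symmetric matrix $L$, called $L_{\rm undir}$ in [1], by
$$x^TLx=\sum_{(i,j)\in\mathcal E}a_{ij}\|x_i-R_{ij}x_j\|^2,\qquad x_i\in\mathbb R^d.$$
With $X_i=R_i^T$, the least-squares synchronization problem and its spectral relaxation are
$$(P_1)\quad\min_{X_i\in O(d)}\tfrac12\operatorname{tr}(X^TLX),\qquad\qquad(P_2)\quad\min_{X^TX=nI}\tfrac12\operatorname{tr}(X^TLX).$$

Let $\lambda_1\le\dots\le\lambda_{nd}$ be the eigenvalues of $L$. Let $\Pi_-,\Pi_0,\Pi_+$ be the spectral projectors for the eigenvalues below, equal to and above $\lambda_d$. By Ky Fan's principle, the solution set of $(P_2)$ is
$$\mathcal S=\{X:\ X^TX=nI,\ \operatorname{im}\Pi_-\subset\operatorname{im}X\subset\operatorname{im}(\Pi_-+\Pi_0)\}.\tag{2}$$
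The blocks of $\bar X\in\mathcal S$ are denoted by $\bar R_i$. Agent $i$ is to compute $\bar R_i$ and $\Pr(\bar R_i)$, up to a right orthogonal factor common to all agents. For invertible blocks, the synchronized transformations are
$$R^*_{ij}=\Pr(\bar R_i)\Pr(\bar R_j)^T.$$
The *error on the pair* $(i,j)$ of estimates $Q_i,Q_j\in O(d)$ is $\|Q_i^TQ_j-R^*_{ij}\|$.

| No. in [1] | Condition | Status here |
|---|---|---|
| 1 | $\mathcal G$ symmetric and connected | strong connectivity suffices |
| 4, 10 | global step size bounds | the agents compute the step size |
| 6 | all $\bar R_i$ invertible | removed; $\Pr(\bar R_i)$ needs only $\bar R_i$ invertible |
| 7 | $\sum_i\bar R_i$ invertible | removed by a random start |
| 8 | $\lambda_d<\lambda_{d+1}$ | removed; used only for the explicit bounds |
| 9 | $\lambda_1,\dots,\lambda_d$ distinct | removed |

*Table 1. The hypotheses of [1, Proposition 14], apart from $R_{ij}\in O(d)$.*

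**Definition 2.** A matrix $X^0\in\mathbb R^{nd\times d}$ is *admissible* if $\bar X^TX^0$ is invertible for some $\bar X\in\mathcal S$.

A matrix with independent standard Gaussian entries is admissible almost surely, whatever the data. The deterministic start $X_i^0=I$ is admissible under condition 7.

Let $\deg_i$ be the total weight of the edges entering or leaving $i$, and fix $b\ge2\max_i\deg_i$. Then $0\preceq L\preceq bI$. Testing on vectors supported at one agent gives $\lambda_d\le b/2$.

Let $L_0$ be the scalar Laplacian obtained by taking $d=1$ and $R_{ij}=1$, and put $W=I-L_0/b$. By connectivity, $\omega=\|W-\frac1n\mathbf 1\mathbf 1^T\|<1$.

## 4 Symmetric graphs

### 4.1 The algorithm

On a symmetric graph a product with $L$ takes one round, because
$$(LX)_i=\sum_{j:(i,j)\in\mathcal E}a_{ij}(X_i-R_{ij}X_j)+\sum_{j:(j,i)\in\mathcal E}a_{ji}(X_i-R_{ji}^TX_j).\tag{3}$$
The same is true of $W$.

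Fix $\tau\in(\lambda_d,b]$. The choice $\tau=b$ is always allowed. With $\xi(\lambda)=(b+\tau-2\lambda)/(2b)$ and $h=(b-\tau)/(2b)$, define the scaled Chebyshev polynomials
$$p_0=1,\qquad p_1=\xi,\qquad p_{K+1}=2\xi p_K-h^2p_{K-1}.$$
This recursion applies $p_K(L)$ in $K$ rounds.

Let $\operatorname{cof}(M)$ be the cofactor matrix, equal to $1$ if $d=1$, and put $\varphi(M)=\det(M)\operatorname{cof}(M)$. For every $M$ and every invertible $C$,
$$M^T\varphi(M)=\det(M)^2I,\qquad\varphi(MC)=\det(C)^2\varphi(M)C^{-T},\qquad\|\varphi(M)\|\le|\det M|\,\|M\|^{d-1}.\tag{4}$$

---

**Algorithm 1** (symmetric graphs)

**Inputs:** the local data, $b$, $\tau$, and the block $X_i^0$.

**Epoch $K=1,2,4,\dots$**, lasting $2K$ rounds:

1. Compute $X=p_K(L)X^0$. Each agent sets $Y_i=\varphi(X_i)$.
2. Compute in parallel
$$X'=p_K(L)X,\qquad Y'=p_K(L)Y,\qquad H_i=\sum_j[W^K]_{ij}X_j^TX_j.$$
3. Let $G_i$ be the symmetric part of $(Y_i')^{-1}X_i'$.

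**Outputs:**
$$\tilde Q_i=X_iH_i^{-1/2},\qquad Q_i^T=\Pr(\tilde Q_i),\qquad\hat Q_i^T=\Pr(X_iG_i^{-1/2}).$$
An output whose formula is undefined is set to $I$.

---

A message contains at most three $d\times d$ matrices. The outputs $\tilde Q_i$ and $Q_i$ serve for arbitrary data. The output $\hat Q_i$ does not use the average $H_i$, and it is the one that attains the optimal rate.

The outputs at round $k\ge2$ are those of the last completed epoch. Epoch $K$ ends at round $4K-2$, so this epoch satisfies
$$K>k/8.\tag{5}$$

If $b$ is unknown, the agents can propagate the largest value of $2\deg_j$ they have heard of, and use it for both $b$ and $\tau$. They agree after fewer than $n$ rounds. Every epoch restarts from $X^0$, so later epochs are unaffected by the initial disagreement.

### 4.2 Analysis

Symmetry of the graph is needed only to carry out the products. The analysis below does not use it.

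#### 4.2.1 Some properties of the filter

Put $g(\lambda)=(\sqrt{b-\lambda}+\sqrt{\tau-\lambda})^2/(2b)$ on $[0,\tau]$, and $g(\lambda)=h$ on $[\tau,b]$. This function is nonincreasing, and strictly decreasing on $[0,\tau]$. The recursion gives $2p_K=(\xi+\sqrt{\xi^2-h^2})^K+(\xi-\sqrt{\xi^2-h^2})^K$. Hence
$$|p_K|\le g^K\ \text{ on }[0,b],\qquad p_K\ge g^K/2\ \text{ on }[0,\tau].\tag{6}$$

If $\lambda_d<\lambda_{d+1}$, define
$$q=\frac{g(\lambda_{d+1})}{g(\lambda_d)},\qquad\zeta=\sqrt n\,\|X^0(\bar X^TX^0)^{-1}\|\ge1.$$
In this case $\bar X$ is unique up to a right orthogonal factor, which does not affect $\zeta$.

If $\lambda_d=\lambda_{d+1}$, let $\lambda_-$ and $\lambda_+$ be the nearest eigenvalues strictly below and above $\lambda_d$. Put $q=\max\{g(\lambda_d)/g(\lambda_-),\,g(\lambda_+)/g(\lambda_d)\}$, where a missing term counts as zero. In both cases $q<1$.

**Lemma 3.** *Let $X^0$ be admissible. There is $\bar X\in\mathcal S$ such that, for every $K\ge1$,*
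$$p_K(L)X^0=(\bar X+E_K)C_K,$$
*with $C_K$ invertible and $\|E_K\|=\mathcal O(q^K)$. If $\lambda_d<\lambda_{d+1}$, the columns of $\bar X$ can be taken to be eigenvectors, with $\bar X^TE_K=0$ and $\|E_K\|\le2\sqrt n\,\zeta q^K$.*

*Proof:* By (2) and admissibility, there is a matrix $U$ of orthonormal eigenvectors for $\lambda_1,\dots,\lambda_d$ with $U^TX^0$ invertible. Put
$$Z=X^0(U^TX^0)^{-1},\qquad D=\operatorname{diag}(p_K(\lambda_1),\dots,p_K(\lambda_d)).$$
Then $U^TZ=I$, and $D$ is invertible by (6). We write $p_K(L)ZD^{-1}=V+E'$, with $V$ independent of $K$.

If $\lambda_d<\lambda_{d+1}$, take $V=U$. Then $E'=p_K(L)(I-UU^T)ZD^{-1}$. Thus $U^TE'=0$, and $\|E'\|\le2\zeta q^K$ by (6).

Otherwise, split $U=[U_-,U_0]$ according to the eigenvalues below and equal to $\lambda_d$, and split $Z=[Z_-,Z_0]$ in the same way. From $U^TZ=I$ we get
$$Z_-=U_-+(I-\Pi_-)Z_-,\qquad Z_0=\Pi_0Z_0+\Pi_+Z_0.$$
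Take $V=[U_-,\Pi_0Z_0]$. By (6), each column of $E'$ has norm at most $2\|Z\|q^K$. Since $U^TV=I$, the matrix $V$ has rank $d$, and its range satisfies the inclusions in (2).

In both cases put $T=\sqrt n(V^TV)^{-1/2}$, and take $\bar X=VT$, $E_K=E'T$ and $C_K=T^{-1}DU^TX^0$. ∎

The condition number of $C_K$ may grow exponentially with $K$. Lemma 1 is what allows us to ignore this.

#### 4.2.2 Convergence analysis

**Proposition 4.** *Let the data be arbitrary and let $X^0$ be admissible. Put $\rho=\max\{q,\omega\}<1$. There are $\bar X\in\mathcal S$ and matrices $\Gamma_k\in O(d)$ such that, for all $i$,*
$$\|\tilde Q_i(k)-\bar R_i\Gamma_k\|=\mathcal O(\rho^{k/8})\quad\text{as }k\to\infty.$$
*Whenever $\bar R_i$ and $\bar R_j$ are invertible, $\|Q_i^T(k)Q_j(k)-R^*_{ij}\|=\mathcal O(\rho^{k/8})$. The implied constants do not depend on $k$.*

*Proof:* In epoch $K$, write $X=AC$ with $A=\bar X+E_K$ and $C=C_K$. Then $H_i=C^T(I+F_i)C$, where
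$$F_i=\Big(\frac1nA^TA-I\Big)+\sum_j\Big([W^K]_{ij}-\frac1n\Big)A_j^TA_j.$$
The first term is $\mathcal O(q^K)$. The second is $\mathcal O(\omega^K)$, because $A$ is bounded and $|[W^K]_{ij}-1/n|\le\omega^K$. For large $K$, Lemma 1 gives
$$\tilde Q_i=A_iCH_i^{-1/2}=\bar R_i\Pr(C)+\mathcal O(\rho^K).$$
The factor $\Gamma_k=\Pr(C)$ does not depend on $i$. If $\bar R_i$ is invertible, (1) gives $Q_i^T=\Pr(\bar R_i)\Gamma_k+\mathcal O(\rho^K)$. Now use (5). ∎

The next result removes $\omega$ from the rate and makes all constants explicit. For invertible $\bar R_i$, put
$$\chi_i=\frac{\max_j\|\bar R_j\|}{\sigma_{\min}(\bar R_i)}.$$
For noise-free data $\chi_i=1$.

**Proposition 5.** *Let $\lambda_d<\lambda_{d+1}$ and let $X^0$ be admissible. For each epoch $K$ there is $\Gamma\in O(d)$ such that every agent with invertible $\bar R_i$ satisfies*
$$\|\hat Q_i^T-\Pr(\bar R_i)\Gamma\|_F\le52\,d\,n\,\zeta\,\chi_i^{d+2}q^K,$$
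*provided that the right-hand side is at most $1$. The other blocks may be singular.*

*Proof:* Take $\bar X$, $E=E_K$, $C=C_K$ and $D$ from Lemma 3 and its proof. Put $A=\bar X+E$ and $\Gamma=\Pr(C)$. Abbreviate
$$\sigma=\sigma_{\min}(\bar R_i),\quad\kappa=\max_j\|\bar R_j\|,\quad\chi=\chi_i,\quad\eta=2\sqrt n\,\zeta q^K,\quad\theta=n\zeta\chi^{d+1}q^K.$$
Since $\bar X^T\bar X=nI$, we have $1\le\kappa\le\sqrt n$, and so $1/\sigma\le\chi$. The hypothesis gives $\theta\le1/(52d)$. Hence $\eta/\sigma\le2\theta\le1/(4d)$ and $\|A\|\le2\sqrt n$.

**Part 1: the cofactors form a dual basis.** Put
$$c=\sum_j\det(A_j)^2\ge(\sigma-\eta)^{2d}>0,\qquad\Psi_j=\frac nc\varphi(A_j),\qquad\alpha=\frac n{c\det(C)^2}.$$
By (4),
$$A^T\Psi=nI,\qquad Y=\alpha^{-1}\Psi C^{-T}.\tag{7}$$
Using $\|\Psi\|^2\le\sum_j\|\Psi_j\|^2$ and (4) again,
$$\|\Psi\|\le\frac{n(\kappa+\eta)^{d-1}}{\sqrt c}\le n\chi^d\frac{(1+\frac1{4d})^{d-1}}{(1-\frac1{4d})^d}\le2n\chi^d.\tag{8}$$

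**Part 2: the local quotient is a Gram matrix.** We have $p_K(L)=\frac1n\bar XD\bar X^T+N$, where $\|N\|\,\|D^{-1}\|\le2q^K$ by (6). Therefore, for every $B\in\mathbb R^{nd\times d}$,
$$(p_K(L)B)_i=\bar R_iD\Big(\frac1n\bar X^TB+e(B)\Big),\qquad\|e(B)\|\le2\chi q^K\|B\|.$$
We apply this to $B=A$ and to $B=\Psi$. We have $\bar X^TA=nI$ by Lemma 3, and $\bar X^T\Psi=nI-E^T\Psi$ by (7). It follows that
$$X_i'=\bar R_iD(I+F_1)C,\qquad Y_i'=\alpha^{-1}\bar R_iD(I+F_2)C^{-T},$$
where, by (8),
$$\|F_1\|\le4\sqrt n\,\chi q^K\le4\theta,\qquad\|F_2\|\le2\eta\chi^d+4n\chi^{d+1}q^K\le8\theta.$$
Thus $Y_i'$ is invertible, and the unknown factor $\bar R_iD$ cancels:
$$(Y_i')^{-1}X_i'=\alpha C^T(I+F_2)^{-1}(I+F_1)C.$$
Taking symmetric parts gives $G_i=\alpha C^T(I+F)C$, with $F=F^T$ and
$$\|F\|\le\frac{12\theta}{1-8\theta}\le16\theta\le\frac12.$$

**Part 3: projection.** Lemma 1 with $H=G_i/\alpha$ gives
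$$\|\sqrt\alpha\,X_iG_i^{-1/2}-\bar R_i\Gamma\|\le\sqrt2\,\eta+23\sqrt d\,\kappa\theta.\tag{9}$$
Both matrices on the left are invertible, and the positive scalar $\sqrt\alpha$ does not affect the projection. By (1),
$$\|\hat Q_i^T-\Pr(\bar R_i)\Gamma\|_F\le\frac{2\sqrt d}\sigma\big(\sqrt2\,\eta+23\sqrt d\,\kappa\theta\big)\le6\sqrt d\,\theta+46d\chi\theta\le52d\chi\theta.\qquad∎$$

**Corollary 6.** *Let $X^0$ be admissible, $\lambda_d<\tau\le\lambda_{d+1}$, $\gamma=\tau-\lambda_d$ and $0<\varepsilon\le1$. The error of agent $i$ in Proposition 5 is at most $\varepsilon$ at every round*
$$k\ge4\sqrt{b/\gamma}\,\log\big(52\,d\,n\,\zeta\,\chi_i^{d+2}/\varepsilon\big).$$
*For a Gaussian start and $0<\delta<1$, we have $\zeta\le7\sqrt n\,(d/\delta)^{3/2}$ with probability at least $1-\delta$.*

*Proof:* With $u=\sqrt{\gamma/(b-\lambda_d)}$ we have $q=(1-u)/(1+u)\le e^{-2\sqrt{\gamma/b}}$. The first claim follows from (5).

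For the second, $\zeta\le\|X^0\|_F\|M^{-1}\|$, where $M=\bar X^TX^0/\sqrt n$ is a standard Gaussian $d\times d$ matrix. Such a matrix satisfies $\mathbb P(\|M^{-1}\|\ge x)\le2.35\sqrt d/x$ [15]. So $\|M^{-1}\|\le4.7\sqrt d/\delta$ outside an event of probability at most $\delta/2$. By Markov's inequality, $\|X^0\|_F^2\le2nd^2/\delta$ outside another such event. ∎

The requirement on $\tau$ corresponds to that on the momentum parameter in [9]. Without any spectral information one takes $\tau=b$. Proposition 5 then holds with $q=(b-\lambda_{d+1})/(b-\lambda_d)$.

**Remark 7.** Under conditions 6–8 of Table 1, averaging can also be dropped for $(P_2)$ itself. Start from $X_j^0=I$ and use $Y_j=X_j^{-T}$. The proof above applies with $\sigma=\min_j\sigma_{\min}(\bar R_j)$, $\chi=\max_j\chi_j$, $\Psi_j=A_j^{-T}$ and $\alpha=1$. Indeed, (7) holds, and $\|\Psi\|\le\sqrt n/(\sigma-\eta)\le2n\chi^d$. By (9), $X_iG_i^{-1/2}=\bar R_i\Gamma+\mathcal O(q^K)$, although no agent knows $n$.

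### 4.3 Lower bounds

We take $d=2$ and identify $u+\mathrm iv$ with the matrix $\left(\begin{smallmatrix}u&-v\\v&u\end{smallmatrix}\right)$. For data in $SO(2)$, $L$ is then a Hermitian $n\times n$ matrix, and each of its eigenvalues occurs twice in the real form. If the lowest Hermitian eigenvalue is simple, with eigenvector $x$, then
$$R^*_{ij}=\frac{x_i\overline{x_j}}{|x_ix_j|},\qquad\chi_i=\frac{\max_j|x_j|}{|x_i|}.$$

In the next proposition the algorithm may use randomness, identifiers and unbounded messages. It may also know the graph, the weights and the spectrum.

**Proposition 8.** *Let $0<\gamma\le1/4$, $t=1-\sqrt\gamma$ and $m\ge2$. In each case below there are two instances on one symmetric weighted graph, with the same spectrum, $b\le8$ and $\lambda_3-\lambda_2\ge\gamma$. There is also an edge $(i,j)$, with $\chi_i=\chi_j=\chi$, that has the following property. Any algorithm run for fewer than $m-1$ rounds has error greater than $\varepsilon$ on this edge, with probability at least $1/2$, on one of the two instances.*

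1. *$n=2m$, $\ \chi=1$, $\ \varepsilon=\gamma t^{2m}/2$.*
2. *$n=2m$, $\ \chi\le2t^{-m}$, $\ \varepsilon=\gamma/2$.*
3. *$n\le8mt^{-2m}$, $\ \chi=1$, $\ \varepsilon=\gamma/2$.*

*Proof:* It suffices to find two instances whose values of $R^*_{ij}$ differ by more than $2\varepsilon$, and whose data differ only at agents at distance at least $m-1$ from $i$ and $j$. The outputs of $i$ and $j$ then have the same joint law in both instances.

A pair of opposite edges with $a_{ij}=a_{ji}=w/2$ adds $w$ to both degrees and gives $L_{ij}=-wz$, where $z=(R_{ij}+\overline{R_{ji}})/2$. Every $z$ with $|z|\le1$ can be obtained in this way. We call such a pair a link of weight $w$ and value $z$.

**Case 1.** Let $s=\pm\gamma t^{2m}/2$, where the sign selects the instance. Let $\nu=2/(1-t^2)$. For $1\le l\le m+1$, put
$$y_l=\nu t^{1-l}-(\nu-1)t^{l-1},\qquad x_l=t^{l-1}+\mathrm isy_l,\qquad x_{-l}=\overline{x_l}.$$
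Since $0<y_l\le\nu t^{1-l}$ and $|s|\nu\le\sqrt\gamma\,t^{2m}$, we have
$$t^{2l-2}\le|x_l|^2\le(1+\gamma)t^{2l-2}.\tag{10}$$
As $(1+\gamma)t^2\le1$, the sequence $|x_1|,\dots,|x_{m+1}|$ is nonincreasing.

On the nodes $\pm1,\dots,\pm m$, define a Hermitian matrix $B$, supported on a cycle, by
$$B_{1,-1}=1,\qquad B_{l,l+1}=B_{-l,-l-1}=t\quad(1\le l<m),\qquad B_{m,-m}=t\,x_{m+1}/\overline{x_m}.$$
Here $|B_{m,-m}|\le t$. Links of weight $1$ with these values give $L=2I-B$ and $b=4$.

We have $y_1=1$, $ty_2=2+t^2$, and $t(x_{l-1}+x_{l+1})=(1+t^2)x_l$ for $2\le l\le m$. Hence $Bx=(1+t^2)x$.

Replacing the two entries equal to $1$ by $t$ gives a matrix of norm at most $2t$. The matrix $B$ exceeds it by a matrix with one positive eigenvalue. By Weyl's inequality, all other eigenvalues of $B$ are at most $2t$. So $x$ is the lowest eigenvector of $L$, and the gap is at least $(1-t)^2=\gamma$.

The two matrices $B$ are complex conjugates and differ only on the link $\{m,-m\}$. On the edge $(1,-1)$ we have $\chi=1$ and $R^*_{1,-1}=e^{2\mathrm i\arctan s}$. The two values differ by $4|s|/(1+s^2)>2\varepsilon$.

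**Case 2.** Put $\beta=\arg x_m+\arg x_{m+1}$. Multiply $x_{\pm l}$ by $e^{\mp\mathrm i\beta/2}$, and conjugate $B$ by the same diagonal unitary matrix. The entry $B_{m,-m}$ becomes its modulus, so the instances now differ only on the link $\{1,-1\}$.

In terms of the original numbers $x_l$, the argument of $R^*_{m,-m}$ is $\arg x_m-\arg x_{m+1}$. A direct computation gives $\operatorname{Im}(\overline{x_m}x_{m+1})=2s/t$. By (10),
$$|\operatorname{Im}R^*_{m,-m}|\ge\frac{2|s|/t}{(1+\gamma)t^{2m-1}}\ge\frac{4\gamma}5.$$
The two values are conjugate, so they differ by more than $2\varepsilon$. The bound on $\chi$ follows from (10).

**Case 3.** Start from Case 2, and replace each node $l$ by a cluster of $n_l=\lceil2|x_l/x_m|^2\rceil$ agents. By (10), $n\le8mt^{-2m}$, and $1\le n_l/n_{l+1}<9$ for $1\le l<m$.

Join all agents of adjacent clusters $l,l'$ by links of weight $(n_ln_{l'})^{-1/2}$ and value $B_{ll'}$. Each degree is then less than $3+1$. Inside each cluster, add a complete graph of links of value $0$, weighted so that all degrees become $4$.

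Now $b=8$ and $L=4I-JBJ^T$, where the columns of $J$ are the normalized cluster indicators. The lowest eigenvector is $Jx$, and the gap is still at least $\gamma$. The entries $x_l/\sqrt{n_l}$ have largest modulus on the clusters $\pm m$. An edge between these two clusters therefore has $\chi=1$, and the same $R^*$ as in Case 2. ∎

In all three cases $\log(n\chi/\varepsilon)\le4m\sqrt\gamma+\log(16m/\gamma)$. For each $\gamma$ and all large $m$, any algorithm therefore needs at least
$$\tfrac15\gamma^{-1/2}\log(n\chi/\varepsilon)$$
rounds. For $d=2$ this matches Corollary 6 up to a constant factor, whichever of $1/\varepsilon$, $\chi$ and $n$ dominates.

Case 1 also shows what is gained by avoiding averages. For fixed $\gamma$ and fixed accuracy, the agents $\pm1$ obtain $\hat Q_{\pm1}$ in $\mathcal O(\log n)$ rounds. A single sum over that network takes at least $n/2$ rounds.

## 5 Directed graphs

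On a directed graph, the terms of the second sum in (3) are known only to the agents that listen to $i$. We return their sum to $i$ along a tree.

### 5.1 The algorithm

Let $\mathcal G$ be strongly connected, and let $\Delta$ be an upper bound on its directed diameter. Each agent has a distinct label, either an identifier or a uniform random number in $[0,1]$.

In a *flood*, every agent broadcasts for $\Delta$ rounds the lexicographically smallest tuple it has proposed or received during that flood. At the end, all agents know the smallest proposal, or know that there was none.

---

**Algorithm 2** (strongly connected graphs)

**Initialization:** Broadcast the labels once, and then flood them. The winner is the root, with number $1$ and depth $0$. Repeat the following until a flood is empty.

- Each numbered agent $i$ that has an unnumbered $j\in\mathcal N_i$ proposes its own number, its depth $h_i$, and the label of one such $j$.
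- After the flood, the winning $j$ receives the next number and depth $h_i+1$, and becomes a child of the proposer $i$.

**Iteration:** Run Algorithm 1, computing each product $LX$ in $3n$ rounds as follows.

1. In round $0$, broadcast the blocks of $X$. Agent $i$ sets $M_{il}=a_{il}(X_l-R_{il}^TX_i)$ for $l\in\mathcal N_i$, and $M_{il}=0$ otherwise.
2. For $l=1,\dots,n$, in round $l+n-1-h_i$, agent $i$ broadcasts $M_{il}$ plus the partial sums received from its children in the preceding round.
3. The root attaches the index $l$ to its sums. In every round, each other agent also relays the root's sum of largest index that it has received for this product.

Products with $L_0$ are computed in the same way, with $I$ in place of $R_{il}$. Parallel products share their rounds.

---

Messages contain $\mathcal O(d^2)$ numbers, and agent $i$ stores $\mathcal O(d^2(1+|\mathcal N_i|))$ numbers.

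### 5.2 Analysis

**Lemma 9.** *After $1+(n+1)\Delta+3nk$ rounds, Algorithm 2 has computed exactly the quantities defined by the first $k$ rounds of Algorithm 1.*

*Proof:* While some agent is unnumbered, strong connectivity provides an edge $(i,j)$ with $i$ numbered and $j$ unnumbered. So the initialization numbers all agents in $n+1$ floods. Every agent sees every winning proposal, and thus learns $n$, its children, and the numbers of its neighbors. All depths are at most $n-1$.

A child sends its sum of index $l$ exactly one round before its parent does. By induction from the leaves, agent $i$ sends the sum of $M_{i'l}$ over the agents $i'$ in its subtree. The root therefore sends $\sum_iM_{il}$ in round $l+n-1$. This is the second sum in (3) for agent $l$.

By induction on $r$, an agent at communication distance $r\ge1$ from the root first receives this sum in round $l+n-2+r$. It has not yet received a larger index, so it relays the sum in the next round. All sums arrive by round $3n-3$. The first sum in (3) is available after round $0$. ∎

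Together with Proposition 5, the following is our main result.

**Proposition 10.** *Let $\mathcal G$ be strongly connected, and let $a_{ij}>0$ and $R_{ij}\in O(d)$ be arbitrary.*

1. *Propositions 4 and 5 and Corollary 6 hold for Algorithm 2, with rounds counted as in Lemma 9.*
2. *There is a version of the algorithm that uses no knowledge of $n$, $\Delta$, $b$ or the spectrum, and has the following property. Almost surely there are $\bar X\in\mathcal S$, $\Gamma_k\in O(d)$ and $\varrho<1$ such that*
$$\tilde Q_i(k)=\bar R_i\Gamma_k+\mathcal O(\varrho^k)\quad\text{for all }i,$$
*and $Q_i^T(k)Q_j(k)=R^*_{ij}+\mathcal O(\varrho^k)$ whenever $\bar R_i$ and $\bar R_j$ are invertible.*

*Proof:* Part 1 follows from Lemma 9.

For part 2, draw the labels and a Gaussian $X^0$ once. Almost surely the labels are distinct and $X^0$ is admissible. At each round $T=1,2,4,\dots$, start a fresh run of length $T$ with $\Delta=\lceil\sqrt T\rceil$.

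After the initialization, compute the degrees by steps 2 and 3, with $a_{il}$ in place of $M_{il}$. Find $b=2\max_i\deg_i$ by one flood, and set $\tau=b$. During each run, report the final outputs of the preceding run.

For all large $T$, the bound $\Delta$ is valid and the preparations take at most $T/2$ rounds. The run then performs at least $T/(6n)-1$ rounds of Algorithm 1, always with the same $X^0$ and $b$. The outputs at round $k$ come from a run with $T>k/4$. Proposition 4 completes the proof. ∎

### 5.3 Lower bounds

The last proposition accounts for the connectivity assumption, the labels, and the factor $n$ in Lemma 9.

**Proposition 11.** *Let $d=2$.*

1. *There is a quasi-strongly connected graph on which no algorithm converges to the matrices $R^*_{ij}$ for all data.*
2. *There is a strongly connected instance on which no deterministic algorithm without identifiers converges to $\mathcal S$.*
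3. *For large odd $n$ there is a family of instances on one graph, with $\Delta=3$, $b/\gamma\le9$ for a common $\tau$, and all $\chi_i\le3$, that has the following property. Suppose that a deterministic algorithm with identifiers sends messages in $\mathbb R^\mu$ that depend continuously on the data. Then it needs more than $(n-5)/(2\mu)$ rounds to guarantee error at most $3/4$ on all pairs. Algorithm 2, with identifiers and $X_i^0=I$, is of this type and needs $\mathcal O(n\log n)$ rounds.*

*Proof:* We use the complex notation of Section 4.3. All weights are $1$, and all unspecified measurements are $1$.

*(1)* Take the edges $(2,1),(3,1),(3,2)$, with $R_{32}=e^{\pm\mathrm i\pi/2}$. The eigenvalues are $2-\sqrt3$, $2$ and $2+\sqrt3$. The lowest eigenvector is $(1,e^{\mp\mathrm i\pi/6},e^{\pm\mathrm i\pi/6})$. So $R^*_{21}$ depends on the sign, which agents $1$ and $2$ never learn.

*(2)* Take the edges $(2,1),(3,1),(4,2),(4,3),(1,4)$, with $R_{42}=e^{\mathrm i\psi}$ and $R_{43}=e^{-\mathrm i\psi}$. For small $\psi>0$, the lowest eigenvalue $\lambda$ is simple and its eigenvector is nearly constant, so $x_4\ne0$. The equations
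$$(2-\lambda)x_2=x_1+e^{-\mathrm i\psi}x_4,\qquad(2-\lambda)x_3=x_1+e^{\mathrm i\psi}x_4$$
show that $x_2\ne x_3$. But agents $2$ and $3$ have the same data and receive the same messages, so their outputs always agree.

*(3)* Let $n=2m+1$. Take a hub $0$, agents $1,\dots,m$, and a set $\mathcal B$ of $m$ further agents. The edges are $(l,0)$, $(v,l)$ and $(0,v)$ for $1\le l\le m$ and $v\in\mathcal B$. Put $R_{vl}=e^{\mathrm i\psi_l}$, where $|\psi_l|\le1$ and $\psi_1=0$. We may take $b=4m$.

In the variables $y_l=e^{\mathrm i\psi_l}x_l$, the matrix $L$ differs from the Laplacian of the complete tripartite graph $K_{1,m,m}$ by a matrix of norm at most $\sqrt m$. Its second Hermitian eigenvalue is therefore at least $m+1-\sqrt m$. The constant test vector shows that its lowest eigenvalue satisfies $\lambda\le1/2$. Hence $\tau=m/2$ lies in the gap, and $b/\gamma\le9$ for $m\ge9$.

The eigenvalue equations on $\mathcal B$ show that all $x_v$ have a common value $z$. The remaining equations are
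$$(m+1-\lambda)y_l=mz+e^{\mathrm i\psi_l}x_0,\qquad(2m-\lambda)x_0=mz+\sum_le^{-\mathrm i\psi_l}y_l.$$
Substituting the first into the second shows that $z=0$ would force $x=0$. With $z=1$, the same substitution gives, uniformly in $\psi$,
$$x_0=\frac12+\frac1{2m}\sum_le^{-\mathrm i\psi_l}+\mathcal O(1/m),\qquad x_l=e^{-\mathrm i\psi_l}+\mathcal O(1/m).$$
For large $m$, all entries have real part above $1/2$ and modulus below $3/2$. Thus $\chi_i\le3$, and $\zeta\le3$ for the start $X_i^0=I$. The messages of Algorithm 2 are polynomial in the measurements, and Proposition 10 gives the upper bound.

For the lower bound, suppose that $k\mu\le m-2$. Let $(\psi_2,\dots,\psi_m)$ range over the boundary of $[-1,1]^{m-1}$, a centrally symmetric sphere of dimension $m-2$. The first $k$ messages of the hub define a continuous map from this sphere to $\mathbb R^{m-2}$. By the Borsuk–Ulam theorem, the map takes the same value at some $\psi$ and at $-\psi$.

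Agents $1,\dots,m$ listen only to the hub, so their outputs agree on these two instances. Some $l$ has $|\psi_l|=1$. The two values of $R^*_{l1}$ then differ by $2\sin1-\mathcal O(1/m)>3/2$. Hence one of the two errors exceeds $3/4$. ∎

## 6 Conclusion

The spectral relaxation can be solved at a linear rate, with messages of $\mathcal O(d^2)$ numbers, for all orthogonal data on any strongly connected graph. On symmetric graphs with an eigengap, filtering cofactor matrices replaces network averaging. For $d=2$ it attains the optimal worst-case number of rounds up to a constant factor.

Three questions remain. The accelerated bound requires a parameter $\tau$ inside the eigengap, and we have not shown how to find one locally. We do not know whether the exponent $d+2$ of $\chi_i$ must grow with $d$. Finally, as in [1], the analysis assumes exact arithmetic, and the unnormalized iterates can be badly conditioned.
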